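\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.8cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{alg}{Algorithm}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\TC}{\mathcal{T}_C}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ps}[1]{\langle #1\rangle}
\newcommand{\seq}[1]{(#1_n)_{n\ge 0}}
\newcommand{\df}{\stackrel{\mathrm{def}}{=}}
\newcommand{\eps}{\varepsilon}

\title{A note on the independence of the CQ and shrinking projection methods
without coherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The purpose of this note is to find how far one can extend a theorem of
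Chancelier, by which the CQ algorithm and the shrinking projection method both
converge for coherent $\TC$-class sequences with a common fixed point. We build in
$\ell^2$ a (non coherent) sequence of relaxed projections onto hyperplanes, with
$0$ as only common fixed point, for which the CQ algorithm converges to $0$ from
every starting point and the shrinking projection method from no nonzero starting
point. A second sequence behaves in the opposite way. We also show that $N$ level
iterations preserve coherence for nonexpansive mappings with a common fixed point,
and that this is false in $\ell^2$ for quasi nonexpansive mappings with Lipschitz
constant $1+\eps$.
\end{abstract}

\section{Introduction}

Let $\HH$ be a real Hilbert space, $C$ a nonempty closed convex subset of $\HH$
and $P_C$ the metric projection onto $C$. For $T:C\to C$ we write
$\Fix(T)\df\{x\in C: Tx=x\}$. The mapping $T$ is nonexpansive when it is
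$1$-Lipschitz, and quasi nonexpansive when
\[
\norm{Tx-p}\le\norm{x-p}\qquad\text{for all }x\in C,\ p\in\Fix(T).
\]

Two classical methods compute the projection of a point $x_0$ onto the set of
common fixed points of a sequence $\seq T$. Both generate one half space at each
step. The CQ algorithm, or Haugazeau method \cite{H,SS,BC,NT}
(Algorithm~\ref{cq}), replaces the past half spaces by a single one. The shrinking
projection method \cite{TTK} (Algorithm~\ref{sh}) keeps them all. Bauschke and
Combettes \cite{BC} proved that the first method converges for \emph{coherent}
sequences. Chancelier \cite{Ch} proved that the same hypothesis is enough for the
second one, and applied this to mappings built by $N$ level iterations.

In Section~\ref{algos} we ask whether a link between the two methods survives
without coherence. One expects the method which keeps more information to converge
more often, and the results known to us point that way. The shrinking projection
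method only needs a hypothesis on strong limits \cite{KT} (see also \cite{AKT}),
while the Haugazeau method can be slow on very simple problems
\cite[Section~7]{P}. Our main result, Theorem~\ref{main}\,(a), shows that this
expectation is wrong, even for linear mappings. In our example the CQ algorithm
converges from every $x_0$, and the shrinking projection method never moves
farther than $\eps\norm{x_0}$ from $x_0$. We know of no earlier example where the
first method always converges and the second one fails, even at one point.
Part~(b) is the reverse example, which is easier. Both examples are infinite
dimensional and use relaxation parameters tending to zero. The proofs are in
Section~\ref{proof}.

In Section~\ref{coh} we turn to $N$ level iterations, which are studied in
\cite{Ch} for three specific families. We prove that the levels may be arbitrary
coherent sequences of nonexpansive mappings with a common fixed point. Stability
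results of this kind are known for properties which are a priori stronger than
coherence, namely weak regularity \cite{CRZ} and strong coherence \cite{BRZ}. The
new point is that, for such mappings, coherence and strong coherence coincide. An
example then shows that the Lipschitz constant $1$ cannot be increased. Along the
way we correct \cite[Proposition~17]{Ch}.

\section{The CQ algorithm and the shrinking projection method}\label{algos}

For $x,y\in\HH$ let $H(x,y)\df\{z\in\HH:\ps{z-y,x-y}\le0\}$. A mapping $T:C\to C$
is in the $\TC$-class when $\Fix(T)\subset H(x,Tx)$ for all $x\in C$. This holds
for $T=(R+\Id)/2$ as soon as $R:C\to C$ is quasi nonexpansive \cite{BC,Ch}. We are
given a $\TC$-class sequence $\seq T$ and $x_0\in C$, and we put
$F\df\bigcap_n\Fix(T_n)$.

\begin{alg}[CQ]\label{cq}
The point $x_{n+1}$ is the projection of $x_0$ onto
$C\cap H(x_0,x_n)\cap H(x_n,T_nx_n)$.
\end{alg}

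\begin{alg}[shrinking projection]\label{sh}
Starting from $C_0\df C$,
\[
C_{n+1}\df C_n\cap H(x_n,T_nx_n),\qquad x_{n+1}=P_{C_{n+1}}x_0 .
\]
\end{alg}

\begin{defn}
A sequence $\seq T$ of mappings of $C$ into itself is \emph{coherent} \cite{BC} if
every bounded sequence $\seq z$ of $C$ such that
\begin{equation}\label{adm}
\sum_n\norm{z_{n+1}-z_n}^2<\infty\quad\text{and}\quad
\sum_n\norm{z_n-T_nz_n}^2<\infty
\end{equation}
has all its weak cluster points in $\bigcap_n\Fix(T_n)$. It is \emph{strongly
coherent} \cite{BRZ} if the same holds when \eqref{adm} is replaced by
$\norm{z_{n+1}-z_n}\to0$ and $\norm{z_n-T_nz_n}\to0$.
\end{defn}

Neither property changes when each $T_n$ is replaced by $(T_n+\Id)/2$.

\begin{thm}[{\cite[Theorem 4.2]{BC}, \cite[Theorem 6]{Ch}}]\label{known}
For a coherent $\TC$-class sequence with $F\ne\emptyset$, the orbits of
Algorithms~\ref{cq} and~\ref{sh} converge strongly to $P_Fx_0$.
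\end{thm}

Our main examples consist of \emph{relaxed projections onto hyperplanes}:
\begin{equation}\label{rp}
T_nx=x-\lambda_n\frac{\ps{x,w_n}}{\norm{w_n}^2}\,w_n,\qquad
w_n\ne0,\quad 0<\lambda_n\le1 .
\end{equation}
These mappings are linear and $2T_n-\Id$ is nonexpansive. They are thus in the
$\TC$-class for $C=\HH$, and $\Fix(T_n)=w_n^\perp$.

\begin{thm}\label{main}
Let $C=\HH=\ell^2$ and $0<\eps<1$.
\begin{enumerate}
\item[(a)] There is a sequence of the form \eqref{rp}, with $F=\{0\}$, such that
for every $x_0\in\HH$ the orbit of Algorithm~\ref{cq} converges strongly to $0$,
while the orbit of Algorithm~\ref{sh} satisfies $\norm{x_n-x_0}\le\eps\norm{x_0}$
for all $n$.
\item[(b)] There is another such sequence for which the same statement holds with
the two algorithms exchanged.
\end{enumerate}
\end{thm}

The proof is given in Section~\ref{proof}.

\begin{rem}
Consequently, a condition on $\seq T$ which is necessary for one algorithm to
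converge to $P_Fx_0$ from every point cannot be sufficient for the other to do so
from even one point outside $F$. In particular Theorem~\ref{known} cannot be
improved to a necessary and sufficient condition common to both algorithms.
\end{rem}

\begin{rem}
If in (a) we replace $T_n$ by the zero mapping for all $n\ge n_1$, we get a
coherent sequence. Taking $n_1$ large for a given $x_0$, we see that even under
coherence Algorithm~\ref{cq} can be within $\eps\norm{x_0}$ of the solution when
Algorithm~\ref{sh} is still within $\eps\norm{x_0}$ of $x_0$.
\end{rem}

All our examples use the following lemma, whose first three items are standard.
Along an orbit we write
\[
y_n\df x_0-x_n,\qquad g_n\df x_n-T_nx_n,\qquad
H_n\df H(x_n,T_nx_n)=\{z:\ps{x_n-z,g_n}\ge\norm{g_n}^2\}.
\]
We let $K_n\df H(x_0,x_n)$ for Algorithm~\ref{cq} and $K_n\df C_n$ for
Algorithm~\ref{sh}.

\begin{lem}\label{basic}
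Suppose that $C=\HH$ and $0\in F$. The orbits of both algorithms are defined, we
have $0\in K_n$, and:
\begin{itemize}
\item[$(i)$] $\ps{x_n,y_n}\ge0$ and $\norm{x_n}^2+\norm{y_n}^2\le\norm{x_0}^2$.
\item[$(ii)$] $\norm{y_m-y_n}^2\le\norm{y_m}^2-\norm{y_n}^2$ for $m=n+1$. For
Algorithm~\ref{sh} this holds for all $m\ge n$, so that its orbits converge
strongly.
\item[$(iii)$] $y_n\in\operatorname{span}(g_0,\dots,g_{n-1})$. For
Algorithm~\ref{cq}, moreover, $y_{n+1}\in\R_+y_n+\R_+g_n$.
\item[$(iv)$] Let $u$ be orthogonal to $g_0,\dots,g_{n-1}$ or, for
Algorithm~\ref{cq}, only to $y_n$. If $\ps{u,g_n}=\norm{g_n}^2$, then
$\norm{y_{n+1}}^2\le\norm{y_n}^2+\norm u^2$.
\end{itemize}
\end{lem}

\begin{proof}
For both algorithms $x_n=P_{K_n}x_0$, $x_{n+1}=P_{K_n\cap H_n}x_0$ and
$K_n\cap H_n\subset K_{n+1}$. By induction these sets contain $0$. We have
$\ps{z-x_n,y_n}\le0$ for $z\in K_n$. Taking $z=0$ gives $(i)$ and taking $z=x_m$
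gives $(ii)$. The normal cone to a finite intersection of half spaces consists of
nonnegative combinations of their outer normals, which gives $(iii)$. In $(iv)$ we
have $u\perp y_n$ and $x_n-u\in K_n\cap H_n$, hence
$\norm{y_{n+1}}^2\le\norm{y_n+u}^2=\norm{y_n}^2+\norm u^2$.
\end{proof}

We will apply $(iv)$ by bringing in a new orthogonal direction at each step, a
device which is familiar from lower bounds in convex optimization \cite{NY}.

\section{Coherence of $N$ level iterations}\label{coh}

Given $N$ sequences of mappings $T_n^{(j)}:C\to C$, the $N$ level iteration of
\cite{Ch} is defined by $\Gamma_n^{(N+1)}\df\Id$ and
\[
\Gamma_n^{(j)}\df\alpha_n^{(j)}\Id+(1-\alpha_n^{(j)})\,T_n^{(j)}\Gamma_n^{(j+1)},
\qquad 1\le j\le N .
\]
The algorithms are run with $T_n\df(\Gamma_n^{(1)}+\Id)/2$. We keep the assumption
of \cite{Ch} on the parameters.

\medskip\noindent
$\mathbf H_\alpha$: for some $0<\underline\alpha<\overline\alpha<1$ and all $n$,
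we have $\alpha_n^{(1)}\in[0,\overline\alpha)$, and
$\alpha_n^{(j)}\in(\underline\alpha,\overline\alpha)$ for $j\ge2$.

\begin{thm}\label{levels}
\begin{enumerate}
\item[(a)] Assume $\mathbf H_\alpha$. Suppose that the $T_n^{(j)}$ are
nonexpansive, that each of the $N$ sequences $(T_n^{(j)})_{n\ge0}$ is coherent,
and that $F'\df\bigcap_{n,j}\Fix(T_n^{(j)})$ is nonempty. Then $\seq T$ is
coherent, $F=F'$, and both algorithms converge strongly to $P_Fx_0$.
\item[(b)] Let $C=\HH=\ell^2$, $0<\eps<1$, $N=2$, $\alpha_n^{(1)}=0$ and
$\alpha_n^{(2)}=1/2$. There are two coherent sequences $(T_n^{(1)})_{n\ge0}$ and
$(T_n^{(2)})_{n\ge0}$ of quasi nonexpansive $(1+\eps)$-Lipschitz mappings, each
having $0$ as its only fixed point, and a unit vector $x_0$, such that the orbits
of both algorithms satisfy $\norm{x_n-x_0}\le1/8$ for all $n$.
\end{enumerate}
\end{thm}

The two parts are proved in the next two subsections.

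\subsection{The nonexpansive case}

\begin{prop}\label{window}
Let $\seq R$ be nonexpansive mappings of $C$ into itself with a common fixed
point. The following assertions are equivalent.
\begin{itemize}
\item[$(i)$] The sequence $\seq R$ is coherent.
\item[$(ii)$] If $n_k\to\infty$, if $u_k\in C$ converges weakly to $u$, and if
$\norm{u_k-R_{n_k+i}u_k}\to0$ for each $i\in\mathbb Z$, then
$u\in\bigcap_n\Fix(R_n)$.
\item[$(iii)$] The sequence $\seq R$ is strongly coherent.
\end{itemize}
\end{prop}

\begin{proof}
Clearly $(iii)$ implies $(i)$. To deduce $(iii)$ from $(ii)$, take a weakly
convergent subsequence $u_k=z_{n_k}$ and use
\[
\norm{u_k-R_{n_k+i}u_k}\le2\norm{z_{n_k}-z_{n_k+i}}
+\norm{z_{n_k+i}-R_{n_k+i}z_{n_k+i}} .
\]

Assume $(i)$ and let $n_k,u_k,u$ be as in $(ii)$. Let $p$ be a common fixed point,
$d_k\df\norm{u_k-p}$ and $M\df\sup_kd_k$. We use the classical fact that
approximate fixed points form an approximately convex set. For
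$z=p+\beta(u_k-p)$ with $\beta\in[0,1]$, and $r=\norm{u_k-R_nu_k}$, we have
\begin{align*}
\norm{z-R_nz}^2
&=\beta\norm{R_nz-u_k}^2+(1-\beta)\norm{R_nz-p}^2-\beta(1-\beta)d_k^2\\
&\le\beta\big((1-\beta)d_k+r\big)^2+(1-\beta)\beta^2d_k^2-\beta(1-\beta)d_k^2
\ \le\ Mr+r^2 .
\end{align*}
After extracting a subsequence, the integer intervals $I_k\df[n_k-2^k,n_k+2^k]$
are disjoint subsets of $\mathbb N$, and $Mr+r^2\le4^{-k}$ whenever $n\in I_k$. Put
\[
z_n\df p+(1-2^{-k}|n-n_k|)(u_k-p)\quad\text{for }n\in I_k,
\]
and $z_n\df p$ for the other indices. The interval $I_k$ contributes at most
$2^{k+1}4^{-k}M^2$ to $\sum_n\norm{z_{n+1}-z_n}^2$ and at most $(2^{k+1}+1)4^{-k}$
to $\sum_n\norm{z_n-R_nz_n}^2$. The other terms vanish, so both sums are finite.
Since $z_{n_k}=u_k$, coherence gives $u\in\bigcap_n\Fix(R_n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{levels}\,(a)]
The mappings $\Gamma_n^{(1)}$ are nonexpansive and $F'\subset F$. By
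\cite[Lemma~14]{Ch}, for nonexpansive levels with a common fixed point and under
$\mathbf H_\alpha$, every bounded sequence $\seq z$ of $C$ satisfies
\begin{equation}\label{l14}
\norm{z_n-\Gamma_n^{(1)}z_n}\to0\quad\Longrightarrow\quad
\norm{z_n-T_n^{(j)}z_n}\to0\quad(1\le j\le N).
\end{equation}
Each level is strongly coherent by Proposition~\ref{window}. Hence a bounded
sequence satisfying \eqref{adm} has its weak cluster points in $F'$. This proves
coherence and, using constant sequences, that $F\subset F'$. We conclude with
Theorem~\ref{known}.
\end{proof}

\begin{rem}
The cases $\mathbf H_1$ and $\mathbf H_3$ of \cite[Theorem~11]{Ch} are instances
of (a). In the case $\mathbf H_2$ one has $T_n^{(j)}=T^{(j)}(t_n)$ for
nonexpansive semigroups with a common fixed point, where
$\liminf t_n=0<\limsup t_n$ and $t_{n+1}-t_n\to0$. It is stated in
\cite[Proposition~17]{Ch} that $\seq T$ is then coherent. This holds only when all
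the semigroups are trivial.

Indeed, choose $n_k\to\infty$ with $t_{n_k}\to0$. Then $t_{n_k+i}\to0$ for each
$i$, and we have $\norm{u-\Gamma_n^{(1)}u}\le\sum_j\norm{u-T^{(j)}(t_n)u}$ for
every $u\in C$. By Proposition~\ref{window} with $u_k=u$, coherence forces $F=C$.
Then $T^{(j)}(t_n)u\to u$ by \eqref{l14}. Every $t\in[0,\limsup t_n)$ is a cluster
value of $\seq t$, so $T^{(j)}(t)=\Id$ for these $t$, and hence for all $t$. This
remark concerns coherence only; it is not a counterexample to the convergence
statements of \cite{Ch,S}.
\end{rem}

\subsection{The quasi nonexpansive case}

\begin{proof}[Proof of Theorem~\ref{levels}\,(b)]
Let $e,h_0,h_0',h_1,h_1',\dots$ be orthonormal and $w_n\df(e+h_n)/\sqrt2$. Let
$\Pi_n$ be the projection onto the plane spanned by $w_n$ and $h_n'$. Let
$U_n(\psi)$ be the rotation of angle $\psi$ in this plane, extended by the
identity on its orthogonal complement. With $B$ the closed ball of center $e$ and
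radius $1/4$, put
\[
\chi(x)\df\min(1,d(x,B)),\qquad Gx\df\Big(1-\frac\eps3\chi(x)\Big)x,\qquad
\varphi_n\df(n+64)^{-1/2},
\]
\[
T_n^{(1)}\df U_n(-\varphi_n)\,G,\qquad T_n^{(2)}\df U_n(2\varphi_n)\,G .
\]
We have $Gx-Gx'=(1-\frac\eps3\chi(x))(x-x')+\frac\eps3(\chi(x')-\chi(x))x'$. When
$\chi(x)\ne\chi(x')$ we may assume that $\chi(x')<1$, so that $\norm{x'}\le3$.
Thus $G$ and the $T_n^{(j)}$ are $(1+\eps)$-Lipschitz.

\emph{Each level is coherent.} Let $S_n=U_n(\psi_n)G$ be one of the two levels.
Since $\norm{S_nx}=\norm x-\norm{x-Gx}$, we have
\begin{equation}\label{bar}
\frac\eps3\chi(x)\norm x=\norm{x-Gx}\le\norm{x-S_nx},
\end{equation}
and therefore $\norm{x-U_n(\psi_n)x}\le2\norm{x-S_nx}$. If $\norm{x-e}\le1/2$,
then $\ps{x,w_n}\ge1/5$, and we get
\begin{equation}\label{rot}
\norm{x-S_nx}\ge\tfrac15\sin(\varphi_n/2).
\end{equation}
By \eqref{bar} and \eqref{rot}, $\Fix(S_n)=\{0\}$, and $S_n$ is quasi
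nonexpansive. Let $\seq z$ satisfy \eqref{adm} for $\seq S$. By \eqref{bar}, the
distance from $z_n$ to $B\cup\{0\}$ tends to $0$. Since $z_{n+1}-z_n\to0$, either
$z_n\to0$ or $d(z_n,B)\to0$. The second case is excluded by \eqref{rot}, because
$\sum_n\varphi_n^2=\infty$.

\emph{Both algorithms fail.} Let $\norm x\le1$ and $\norm{x-e}\le1/8$. Then
$\Gamma_n^{(2)}x=\frac12(x+U_n(2\varphi_n)x)$ is within $\varphi_n\le1/8$ of $x$,
so it lies in $B$. Thus
$\Gamma_n^{(1)}x=\frac12(U_n(-\varphi_n)+U_n(\varphi_n))x$, that is,
\[
x-T_nx=\lambda_n\Pi_nx\quad\text{with}\quad
\lambda_n\df\frac{1-\cos\varphi_n}2\le\frac1{4(n+64)} .
\]
Note that $2\sum_n\lambda_n^2<1/64$. Run either algorithm from $x_0=e$, and assume
by induction that $g_i\in\R w_i$ for $i<n$ and
$\norm{y_n}^2\le2\sum_{i<n}\lambda_i^2$. Then $\norm{x_n-e}\le1/8$, and
Lemma~\ref{basic} gives $\norm{x_n}\le1$ and $x_n\perp h_n'$. Hence
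$g_n=\lambda_n\ps{x_n,w_n}w_n$. Lemma~\ref{basic}\,$(iv)$ with
$u=\sqrt2\lambda_n\ps{x_n,w_n}h_n$ gives
$\norm{y_{n+1}}^2\le\norm{y_n}^2+2\lambda_n^2$, which completes the induction.
\end{proof}

The example extends to any $N>2$ by taking the identity at the other levels.

\section{Proof of Theorem~\ref{main}}\label{proof}

Part (a) follows from Propositions~\ref{cqconv} and~\ref{shstall}, and part (b)
from Proposition~\ref{reverse}, by taking the integer $k_0\ge4$ below large
enough. The case $x_0=0$ is trivial and the mappings are linear, so we assume that
$\norm{x_0}=1$. Then $\norm{x_n}\le1$ and $\norm{y_n}\le1$.

For the mappings \eqref{rp} we put $r_n\df\ps{x_n,w_n}$, so that
$g_n=\lambda_nr_nw_n/\norm{w_n}^2$ and
\begin{equation}\label{cut}
H_n=\{z:\ r_n\ps{x_n-z,w_n}\ge\lambda_nr_n^2\}.
\end{equation}
Let $u$ be orthogonal to $w_0,\dots,w_{n-1}$ or, for Algorithm~\ref{cq}, only to
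$y_n$, and suppose that $\ps{u,w_n}\ne0$. Lemma~\ref{basic}\,$(ii)$ and $(iv)$,
applied to the vector $\lambda_nr_nu/\ps{u,w_n}$, give
\begin{equation}\label{step}
\norm{y_{n+1}-y_n}^2\le\norm{y_{n+1}}^2-\norm{y_n}^2
\le\frac{\lambda_n^2r_n^2\norm u^2}{\ps{u,w_n}^2}.
\end{equation}

Let $Q=\{q^{(i)}:i\ge0\}$ be a set of finitely supported unit vectors which is
dense in the unit sphere of $\ell^2$. Put $q_k\df q^{(i)}$ when $k$ is an odd
multiple of $2^i$. Then
\begin{equation}\label{div}
\sum_{k\,:\,q_k=q}\frac1k=\infty\qquad\text{for each }q\in Q .
\end{equation}

The sequence of part (a) is made of consecutive blocks, numbered
$k=k_0,k_0+1,\dots$ In block $k$ we use the parameters
\begin{equation}\label{par}
m=k^8,\quad t=k^{-7},\quad \eta=k^{-2},\quad\theta=k^{-1/4},
\qquad\text{so that}\quad mt=k,\quad \frac{t\sqrt m}\eta=\frac1k .
\end{equation}
The block occupies the indices $a\le n\le b$, where $a$ is the first unused index
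and $b\df a+m$. All the vectors built so far are finitely supported. We can thus
choose distinct vectors $f_k,h_a,\dots,h_{b-1}$ of the canonical basis which are
orthogonal to $q_k$ and to $w_0,\dots,w_{a-1}$. We define the unit vector
$v_k\df\sqrt{1-\theta^2}\,q_k+\theta f_k$ and
\[
(w_n,\lambda_n)\df(v_k+\eta h_n,\ t)\quad\text{for }a\le n<b,\qquad
(w_b,\lambda_b)\df(v_k,\ 1/k).
\]
Since $\norm{v_k-q_k}\to0$, a vector orthogonal to all the $v_k$ is orthogonal to
$Q$. Hence $F=\{0\}$. Note also that $h_n$ is orthogonal to $w_0,\dots,w_{n-1}$,
and therefore to $y_n$.

The idea is as follows. The $m$ small steps of a block hardly change
$\norm{y_n}$. In Algorithm~\ref{sh} this prevents $y_n$ from moving, by
Lemma~\ref{basic}\,$(ii)$. Algorithm~\ref{cq} can still slide along a sphere
centered at $x_0$, and it turns $y_n$ towards $v_k$. The last steps of the blocks
then add up linearly for Algorithm~\ref{cq}, and only through their squares for
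Algorithm~\ref{sh}.

\begin{prop}\label{cqconv}
For this sequence, the orbit of Algorithm~\ref{cq} converges strongly to $0$.
\end{prop}

\begin{proof}
The sequence $\norm{y_n}$ is nondecreasing, with a limit $\rho\le1$. By
Lemma~\ref{basic}\,$(i)$ it is enough to show that $\rho=1$. Suppose that
$\rho<1$, and choose $q\in Q$ with $2c\df\ps{q,x_0}-\rho>0$. Then
$\ps{q,x_n}\ge2c$ for all $n$. Consider a block $k$ with $q_k=q$, write $v=v_k$,
and assume that $k$ is large enough to have
\[
\norm{v-q}+\eta\le c,\qquad 2\eta<c,\qquad ck>4 .
\]
For $a\le n\le b$ we have $\ps{x_n,v}\ge c$ and $r_n\ge c$. Since
$x_{n+1}\in H_n$, \eqref{cut} gives
\begin{equation}\label{push}
\ps{y_{n+1}-y_n,w_n}\ge\lambda_nr_n .
\end{equation}

Write $v=\mu_ny_n+u_n$ with $u_n\perp y_n$. We claim that $\norm{u_n}<2\eta$ for
some $n$ with $a\le n<b$. Suppose not. The vector $h_n$ is orthogonal to $v$ and
to $y_n$, hence to $u_n$, so that $\ps{u_n,w_n}=\norm{u_n}^2$. By \eqref{step} we
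get $\norm{y_{n+1}-y_n}\le tr_n/(2\eta)$, and by \eqref{push},
\[
\ps{y_{n+1}-y_n,v}\ge tr_n-\eta\norm{y_{n+1}-y_n}\ge tc/2 .
\]
Summing over the $m$ small steps gives $2\ge\ps{y_b-y_a,v}\ge ck/2>2$. This
proves the claim.

For an index $n$ given by the claim,
$c\le\ps{x_n,v}\le\mu_n\ps{x_n,y_n}+2\eta$. As $\ps{x_n,y_n}\ge0$ and $2\eta<c$,
we must have $\mu_n>0$. Thus $y_n=(v-u_n)/\mu_n$ belongs to the convex cone
\[
\mathcal K\df\{\mu(v+u):\ \mu\ge0,\ \norm u\le2\eta\}.
\]
This cone contains $g_i$ for $a\le i<b$, because $r_i>0$. By
Lemma~\ref{basic}\,$(iii)$ it contains $y_b$. Hence
\[
\ps{y_b,v}\ge\frac{1-2\eta}{1+2\eta}\norm{y_b}\ge\norm{y_b}-4\eta .
\]
Using \eqref{push} for the last step of the block, we obtain
\[
\norm{y_{b+1}}\ge\ps{y_{b+1},v}\ge\norm{y_b}+\frac ck-\frac4{k^2}.
\]
This holds for all large $k$ with $q_k=q$. By \eqref{div} the nondecreasing
sequence $\norm{y_n}$ is unbounded, which is a contradiction.
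\end{proof}

\begin{prop}\label{shstall}
For the same sequence, the orbit of Algorithm~\ref{sh} satisfies
$\norm{y_n}^2\le64\sum_{k\ge k_0}k^{-3/2}$ for all $n$.
\end{prop}

\begin{proof}
Consider block $k$ and put
\[
s\df r_b=\ps{x_b,v_k},\qquad \delta\df(\norm{y_b}^2-\norm{y_a}^2)^{1/2},\qquad
\xi_n\df\ps{x_0,h_n}=\ps{x_n,h_n}\quad(a\le n<b).
\]
We have $|s|\le1$ and $\sum_n\xi_n^2\le1$. By Lemma~\ref{basic}\,$(ii)$,
$\norm{x_n-x_b}\le\delta$ for $a\le n\le b$, so that
\begin{equation}\label{rs}
|r_n-s|\le\delta+\eta|\xi_n|\qquad(a\le n<b).
\end{equation}
Summing \eqref{step} with $u=h_n$ gives
$\delta^2\le(t/\eta)^2\sum_{a\le n<b}r_n^2$. By \eqref{rs}, the triangle
inequality in $\R^m$ and \eqref{par},
\[
\delta\le\frac t\eta\Big(\sqrt m\,(|s|+\delta)+\eta\Big)=\frac{|s|+\delta}k+t .
\]
Since $k\ge4$, this gives
\begin{equation}\label{delta}
\delta\le2|s|/k+2t .
\end{equation}

To control the last step we exhibit a point of $C_{b+1}$ close to $x_b$. The half
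spaces of the block which face the wrong way are those with index in
\[
J\df\{n:\ a\le n<b,\ r_ns<0\}.
\]
For $n\in J$, \eqref{rs} and \eqref{delta} give
$|s|\le|r_n-s|\le|s|/2+2t+\eta|\xi_n|$, that is, $|s|/\eta\le4t/\eta+2|\xi_n|$.
Taking Euclidean norms over $J$, we get
\begin{equation}\label{J}
\frac{|s|\sqrt{|J|}}\eta\le\frac4k+2\le3 .
\end{equation}
Now let
\[
u\df\frac sk\Big(\frac{f_k}\theta-\frac1\eta\sum_{n\in J}h_n\Big).
\]
We have $\ps{u,w_i}=0$ for $i<a$ and for $i\in J$, and $\ps{u,w_i}=s/k$ for the
other indices $i\le b$. Thus $r_i\ps{u,w_i}\ge0$ for all $i<b$, and
$r_b\ps{u,w_b}=\lambda_br_b^2$. Since $x_b\in C_b$, it follows from \eqref{cut}
that $x_b-u\in C_{b+1}$. Moreover $u\perp y_a$ by Lemma~\ref{basic}\,$(iii)$, and
$\norm{y_b-y_a}\le\delta$. Therefore
\[
\norm{y_{b+1}}^2\le\norm{y_b+u}^2
=\norm{y_b}^2+2\ps{y_b-y_a,u}+\norm u^2\le\norm{y_a}^2+(\delta+\norm u)^2 .
\]
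Finally $\delta\le4/k$ by \eqref{delta} and $\norm u\le k^{-3/4}+3/k$ by
\eqref{J}, so that $\delta+\norm u\le8k^{-3/4}$. We conclude by summing over the
blocks, since $y_0=0$ and $\norm{y_n}$ is nondecreasing.
\end{proof}

For part (b), block $k\ge k_0$ has only two indices $a$ and $a+1$. We choose a
vector $f_k$ of the canonical basis orthogonal to $q_k$ and to
$w_0,\dots,w_{a-1}$, and we put
\[
w_a\df q_k+f_k,\qquad w_{a+1}\df q_k-f_k,\qquad\lambda_a=\lambda_{a+1}\df1/k .
\]
The vectors $f_k$ are distinct, and again $F=\{0\}$.

\begin{prop}\label{reverse}
For this second sequence, the orbit of Algorithm~\ref{sh} converges strongly to
$0$, and the orbit of Algorithm~\ref{cq} satisfies
$\norm{y_n}^2\le25\sum_{k\ge k_0}k^{-2}$ for all $n$.
\end{prop}

\begin{proof}
The orbit of Algorithm~\ref{sh} has a strong limit $x$. Suppose that $x\ne0$, and
choose $q\in Q$ with $2c\df\ps{x,q}>0$. Since $f_k$ tends weakly to $0$, we have
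$r_a\ge c$ and $r_{a+1}\ge c$ in every block with $q_k=q$ and $k$ large. In such a
block $x_a\notin H_a$. Hence $x_{a+1}$ lies on the boundary of $H_a$, for
otherwise it would be the projection $x_a$ of $x_0$ onto $C_a$. By \eqref{cut},
every $z\in C_{a+2}$ then satisfies
\[
\ps{x_{a+1}-z,q+f_k}\ge0\qquad\text{and}\qquad\ps{x_{a+1}-z,q-f_k}\ge c/k .
\]
Adding these, $\ps{x_n,q}\le\ps{x_{a+1},q}-c/(2k)$ for all $n\ge a+2$. By
\eqref{div} this contradicts the boundedness of the orbit.

Consider now Algorithm~\ref{cq}. We have $|r_n|\le\sqrt2$. By \eqref{step} with
$u=f_k$,
\[
\ps{y_{a+1},f_k}^2\le\norm{y_{a+1}-y_a}^2\le\norm{y_{a+1}}^2-\norm{y_a}^2\le2/k^2 .
\]
If $\norm{y_{a+1}}\ge4/k$, let $u$ be the projection of $f_k$ onto
$y_{a+1}^\perp$. Then $\norm u\le1$ and $\norm{u-f_k}\le\sqrt2/4$, so that
$|\ps{u,w_{a+1}}|\ge1/2$. By \eqref{step},
$\norm{y_{a+2}}^2\le\norm{y_{a+1}}^2+8/k^2$. If $\norm{y_{a+1}}<4/k$, we use the
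point $(1-1/k)x_{a+1}$ of $K_{a+1}\cap H_{a+1}$, which gives
$\norm{y_{a+2}}\le5/k$. In both cases
$\norm{y_{a+2}}^2\le\norm{y_a}^2+25/k^2$, and we sum over the blocks.
\end{proof}

\end{document}
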